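# Statistical Age-of-Information Bounds for Typical Sources in FCFS Networks with Arbitrary Topology and Bounded Route Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study independent sources that send equal-size updates through a network of first-come first-served links. The topology is arbitrary, routes have at most $H$ hops, and the utilization is at most any fixed $\rho<1$. Links have constant rates or well-concentrated random service, with mean rates in a fixed range. Sources have constant mean rates and a bounded index of dispersion, as do Poisson sources and periodic sources with uniform phases. We prove that the long-run expected fraction of updates delayed by more than $x$ packet times is at most $Cx^{-\alpha}$. The constants do not depend on the topology, the numbers of links and sources, or the update intervals. For periodic sources, the age of information therefore exceeds the update interval by more than a constant only with small probability. This probability is an average over time and over the sources, weighted by their rates, and the exponent $\alpha>0$ is small.

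## I. Introduction

Industrial and vehicular systems collect the readings of many sensors over a shared packet network. The age of information of a sensor is the time since the newest reading available at its sink was generated. Rare updates make the age large, and frequent updates fill the queues [2]. Choosing the update interval thus requires knowing how much queueing the sensors cause each other.

Noroozi and Fidler [1] express the age in the min-plus network calculus and bound it for a Markov channel shared by periodic sources. They observe that, at moderate load, a source is hardly affected by the others, because the phases are independent. They name multi-hop networks as an extension. We ask whether this multiplexing gain survives in a general network. The difficulty is that flows become dependent once they share a queue, and that with cyclic dependencies there is no order in which to analyze the links.

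Existing multi-hop age results concern, for example, one source on two hops [3] or networks with age-aware scheduling [4], [5]. For first-come first-served (fcfs) networks with leaky-bucket flows, Charny and Le Boudec [6] give a topology-independent delay bound for utilizations below $1/(H-1)$. Bounds for a given cyclic network can be computed by linear programming [7], but such networks can be unstable at arbitrarily small load [8]. The gain from independent phases has been quantified at the network entry [9].

That this gain persists inside the network is the subject of the negligible jitter conjecture [10], which predicts Poisson-like behavior at every link. Topology-independent results are known for Poisson sources with exponential service times [11], and with constant service times under Markovian routing [12]. The comparison used in [12] fails for general fixed routes.

The closest work to our proof is Bramson's entropy argument [13]. It shows that an fcfs fluid network with constant-rate inputs is stable at every utilization below one if service times depend only on the link. It concerns one fixed network at the fluid scale.

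Our bound holds at the scale of single packets and uniformly over networks. For independent sources with bounded dispersion, a bounded hop count, and links as specified in Sec. II, a typical update is delayed by a constant number of slots at every fixed $\rho<1$. The scale matters for the age. When periodic sources with interval $w$ fill a link, their deterministic envelopes permit delays of order $w$, as large as the age itself. We obtain an age of $w+O(1)$ for a typical source. This is a weak, averaged form of the negligible jitter property. It does not prove the conjecture of [10].

The proof uses Bramson's observation that the logarithms of the factors by which queues stretch time add up along a route. We apply it to a coarse description of the queues. That description has so little entropy that the update times cannot be strongly correlated with it, by the selection-bias inequality of [14], [15]. Time scales are then linked by the hole-filling device of elliptic regularity theory [16].

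Sec. II gives the model and the theorem. Sec. III analyzes busy periods, and Sec. IV propagates lower envelopes along routes. Sec. V treats the randomness of the sources. Sec. VI completes the proof and derives the update interval. Sec. VII concludes.

## II. Network AoI Model

Time is slotted, and each update is one packet of unit size. There are finitely many links $e$ and sources $f$. Source $f$ has a fixed route $e(f,1),\dots,e(f,h_f)$ with $h_f\le H$. Routes may form cycles and may revisit links. Buffers are unlimited and initially empty.

### A. Sources

Let $A_f(\tau,t)$ be the number of updates that $f$ generates in $[\tau,t)$. The sources are mutually independent, and for all integers $t\ge\tau\ge0$

$$\mathsf E[A_f(\tau,t)]=r_f(t-\tau),\qquad \mathsf{Var}[A_f(\tau,t)]\le\sigma r_f(t-\tau), \tag{1}$$

where $r_f>0$. We write $R=\sum_f r_f$.

Poisson sources satisfy (1) with $\sigma=1$. So does a *periodic source*, by which we mean one with an integer interval $w_f=1/r_f$ and a phase uniform on $\{0,\dots,w_f-1\}$. The phase is drawn only once.

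### B. Links

A link has at most one transmission opportunity per slot. Let $S_e(\tau,t)$ count those in $(\tau,t]$. At an opportunity at time $d$, the link forwards the first of the waiting updates that arrived before $d$. That update reaches its next link, or its sink, at time $d$. Simultaneous arrivals are ordered by any causal rule.

Link $e$ has a mean rate $c_e\in[c,1]$, where $c>0$. Let $\mathcal F_t$ be the history of the network up to and including $t$. We assume that for every $\eta\in(0,1)$ there is a finite $b(\eta)$ such that, for all $e$ and $t$,

$$\chi_e(t)=\sup_{x\in\mathbb N_0}\bigl\{|S_e(t,t+x)-c_ex|-\eta c_ex\bigr\}\quad\text{satisfies}\quad \mathsf E[\chi_e(t)^2\mid\mathcal F_t]\le b(\eta). \tag{2}$$

A link that can transmit in every slot has $\chi_e=0$. Irreducible Markov on-off channels from a fixed finite family, independent of each other and of the sources, satisfy (2) by Chernoff's bound and the union bound, as in [1, Sec. III].

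Finally, the traffic of every link satisfies

$$u_e=\sum_{(f,k):\,e(f,k)=e}r_f\le\rho c_e,\qquad \rho<1. \tag{3}$$

### C. Age of Information

The age $\Delta_f(t)$ is $t$ minus the generation time of the newest update of $f$ delivered by $t$. The source age $\Delta_f^0(t)$ is $t$ minus the generation time of the newest update generated by $t$. Each equals $t$ if there is no such update. In every network $\Delta_f(t)\ge\Delta_f^0(t)$.

Let $N_x(T)$ count the updates generated before $T$ whose end-to-end delay exceeds $x$. For events $E_f(t)$, define the average probability

$$\overline{\mathsf P}[E_f(t)]=\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_f\frac{r_f}{R}\,\mathsf P[E_f(t)].$$

**Theorem.** *There are $\alpha=\alpha(H,\rho,c)>0$ and $C=C(H,\rho,c,\sigma,b)<\infty$ such that every network as above with independent sources that satisfies (1)–(3) has, for all integers $x\ge1$,*

$$\limsup_{T\to\infty}\frac{\mathsf E[N_x(T)]}{RT}\le Cx^{-\alpha}, \tag{4}$$

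$$\overline{\mathsf P}\bigl[\Delta_f(t)>\Delta_f^0(t-x)+x\bigr]\le Cx^{-\alpha/2}. \tag{5}$$

*If all sources are periodic, with arbitrary intervals $w_f$, then*

$$\overline{\mathsf P}\bigl[\Delta_f(t)\ge w_f+x\bigr]\le Cx^{-\alpha}. \tag{6}$$

By (5), a typical source is served at least as well as by a dedicated line with constant latency $x$. Independence cannot be dropped: $n$ periodic sources with a common phase have typical delays of order $n$ at a single link.

### D. Finite Horizon

We use the following case of Bramson's theorem on fcfs fluid networks of Kelly type [13].

*Let $\bar A_{f,k}$, $0\le k\le h_f$, be non-decreasing Lipschitz functions that vanish at zero, with $\bar A_{f,0}(t)=r_ft$. With sums taken over $e(f,k)=e$, let $\bar Q_e=\sum(\bar A_{f,k-1}-\bar A_{f,k})$, where all terms are non-negative. Suppose that $\sum\bar A_{f,k}$ grows at rate at most $c_e$, and at rate $c_e$ while $\bar Q_e>0$. Suppose also that $\bar A_{f,k}(t+\bar Q_e(t)/c_e)=\bar A_{f,k-1}(t)$. If $u_e<c_e$ for all $e$, then $\bar Q_e\equiv0$ for all $e$.*

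Almost surely $A_f(0,t)/t\to r_f$, by (1), Chebyshev's inequality along the squares, and monotonicity. By (2), also $S_e(0,t)/t\to c_e$. The number of updates of $f$ that have completed $k\ge1$ hops grows by at most one per slot. Hence fluid limits exist along subsequences. They satisfy the conditions above, because links are work-conserving and fcfs.

The total backlog thus satisfies $Q(t)/t\to0$ almost surely. As $Q(t)/t$ is bounded in $L^2$,

$$\mathsf E[Q(t)]=o(t). \tag{7}$$

From now on we stop the sources at time $T$ and let the network drain. This changes the delay of at most $Q(T)$ updates, so it does not affect (4). We also assume $R\ge1$, since replacing the network by independent disjoint copies does not affect (4) either.

We fix the constants

$$\eta=\frac{(1-\rho)^2}{1000H^3},\quad G=\Bigl(\frac2\eta\Bigr)^H,\quad M=\Bigl\lceil\frac{12HG}{c\eta}\Bigr\rceil,\quad B=\Bigl\lceil\frac{GM}{\eta^2}\Bigr\rceil. \tag{8}$$

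The letter $C$ denotes constants that depend only on $H,\rho,c,\sigma,b(\eta)$ and may change from line to line. For a random quantity $X$ that depends on $T$, we write $\langle X\rangle=\limsup_{T}\mathsf E[X]/(RT)$.

A *visit* is the passage of one update through one link, with arrival time $a$ and departure time $d$. Let $N$ be the number of updates and $V\le HN$ the number of visits. Let $\Xi$ be the sum of $\chi_e(a)^2+\chi_e(d)^2$ over all visits. The numbers of arrivals and departures at time $t$ are $\mathcal F_t$-measurable, so (2) gives

$$\langle V\rangle\le H,\qquad \langle\Xi\rangle\le 2Hb(\eta). \tag{9}$$

## III. Busy Periods

All statements in this section and the next hold for each sample path.

A *busy period* is a maximal run of consecutive visits $(a_j,d_j)$, $j=0,\dots,\nu-1$, at one link with $a_{j+1}<d_j$. These visits use consecutive opportunities after $a_0$. By the definition of $\chi_e$, if $S_e(t,t')=y$ then

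$$\frac{y-\chi_e(t)}{(1+\eta)c_e}\le t'-t\le\frac{y+\chi_e(t)}{(1-\eta)c_e}. \tag{10}$$

In particular,

$$d_{\nu-1}-a_0\le 2(\nu+\chi_e(a_0))/c. \tag{11}$$

### A. Blocks

For $i\ge0$ and $\ell=B^i$, a *block of level $i$* consists of the visits $k\ell,\dots,(k+1)\ell-1$ of a busy period, where $k\ge0$ and $(k+1)\ell\le\nu-1$. Its *span* is

$$\gamma=c_e\,(a_{(k+1)\ell}-a_{k\ell})/\ell.$$

Let $m_i$ be the number of visits in blocks of level $i$. The busy periods with $\nu>B^i$ contain at most $2m_i$ visits.

By (11), an update with delay above $4HB^i/c$ has a visit in a busy period with $\nu>B^i$, or in one with $\nu\le B^i<\chi_e(a_0)$. There are at most $\Xi/B^{2i}$ busy periods of the second kind. Hence

$$\#\{\text{updates with delay}>4HB^i/c\}\le 2m_i+\Xi/B^i. \tag{12}$$

It remains to show that $\langle m_i\rangle$ decays geometrically. We use the potential

$$\Phi_i=\sum_{\text{blocks of level }i}B^i\Bigl(1+\frac1{1+\gamma}\Bigr),\qquad m_i\le\Phi_i\le2m_i.$$

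Until the end of Sec. V we fix $i$ and abbreviate

$$\ell=B^i,\quad K=M\ell,\quad L=B\ell,\quad m=m_{i+1},\quad \delta=\Phi_i-\Phi_{i+1},\quad \tilde m=\sum_{j<i}B^{j+1-i}m_j.$$

Blocks of level $i$ are called *fine*, and blocks of level $i+1$ are called *coarse*. The span $\gamma$ of a coarse block is the mean of the spans $\gamma_q$ of its $B$ fine blocks. Subtracting the tangent of $1/(1+\cdot)$ at $\gamma$ gives

$$\delta\ge(m_i-m)+\sum_{\text{coarse blocks}}\ \sum_q\frac{\ell\,(\gamma_q-\gamma)^2}{(1+\gamma_q)(1+\gamma)^2}\ge0. \tag{13}$$

In a busy period with $k\ge1$ coarse blocks, (10) gives

$$\sum L\gamma=c_e(a_{kL}-a_0)\le c_e(d_{kL-1}-a_0)\le\frac{kL+\chi_e(a_0)}{1-\eta}.$$

Since $\chi\le\eta L+\chi^2/(\eta L)$ and $\eta L\ge\ell$, it follows that

$$\sum_{\text{coarse blocks}}L\gamma\le(1+3\eta)m+2\Xi/\ell. \tag{14}$$

### B. Slopes and Latencies

A visit is *short* if its busy period has $\nu\le\ell$, *long* if it lies in a coarse block, and *medium* otherwise. Short and long visits receive a slope $s$ and a latency $\omega$:

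$$\text{short: } s=1,\ \ \omega=d-a;\qquad\quad \text{long: } s=\frac1{(1+\eta)(\gamma+2\eta)},\ \ \omega=\frac{3\ell}c.$$

Here $\gamma$ is the span of the visit's coarse block.

By (11), the latencies in a busy period with $\nu\le\ell$ sum to at most $(3\nu^2+\chi_e(a_0)^2)/c$. Sorting these busy periods into $\nu=1$ and $B^j<\nu\le B^{j+1}$, $j<i$, gives $\sum\nu^2\le V+2\ell\tilde m$. With the choice of $M$, summation over all short and long visits yields

$$\mathcal W:=\frac{2HG}{K}\sum\omega\le\eta(m+\tilde m)+C\,\frac{V+\Xi}\ell. \tag{15}$$

### C. Irregular Visits

A visit is *irregular* in any of the following six cases. We bound the number of visits in each.

1. *It is medium.* At most $\delta$ medium visits lie in fine blocks, by (13). A busy period with $\nu>\ell$ has at most $\ell$ visits outside its fine blocks. We charge these to one of its coarse blocks if it has any, and otherwise to one of its fine blocks. The total is at most $2\delta+m/B\le2\delta+\eta m$.

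2. *It is short and $\omega>K/(2HG)$.* There are at most $\mathcal W$ such visits.

3. *Its coarse block has $\gamma>1/\eta$.* By (14) there are at most $2\eta m+\Xi/\ell$.

4. *Its coarse block contains a visit with $\chi_e(d)>\ell$.* There are at most $L\Xi/\ell^2=B\Xi/\ell$.

5. *It has index $j$ in the coarse block $kL,\dots,(k+1)L-1$, and $(k+1)L-j<2\eta L$.* There are at most $2\eta m$.

6. *It lies in fine block $q$ of a coarse block with $\gamma\le1/\eta$, and some run $\gamma_q,\dots,\gamma_{q+z-1}$ within that coarse block has mean above $\gamma+2\eta$.* There are at most $8\eta^{-5}\delta$.

To verify the last count, scan the coarse block from the left and cover all such $q$ by disjoint runs of this kind. This is the usual proof of the one-sided maximal inequality. A run of length $z$ has $\sum[\gamma_q-\gamma-\eta]_+>\eta z$. Moreover, for $\gamma_q>\gamma+\eta$,

$$\frac{(\gamma_q-\gamma)^2}{(1+\gamma_q)(1+\gamma)^2}\ge\frac{\eta\,(\gamma_q-\gamma)}{(1+\gamma+\eta)^3}\ge\frac{\eta^4}8(\gamma_q-\gamma).$$

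The count now follows from (13). Adding the six cases and using (15),

$$\#\{\text{irregular visits}\}\le6\eta m+\eta\tilde m+10\eta^{-5}\delta+C\,\frac{V+\Xi}\ell. \tag{16}$$

All other visits are *regular*. They have $s\in[\eta/2,2/\eta]$ and $\omega\le K/(2HG)$.

## IV. Lower Envelopes

Fix a deterministic $D>0$, to be chosen in Sec. V, and let $D'=D+4L/c$. An update is *late* if its delay exceeds $D$. Let $\Pi$ be the number of late updates.

### A. Coarse Description of the Links

A link is *heavy* if $u_e\ge1/\ell$, and *light* otherwise. Describing each light link separately would take too much information, so we pool them. We partition the light links into groups of total traffic below $2/\ell$, such that all groups but at most one have traffic at least $1/\ell$. Each heavy link is a group by itself. There are at most $HR\ell+1\le2HR\ell$ groups.

A *marker* is a visit at a heavy link whose index in its busy period is a positive multiple of $\ell$ and that has $d-a\le D'$. For real $t$, define

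$$g_e(t)=\max\bigl(\{t+1\}\cup\{d:(a,d)\text{ is a marker of }e\text{ with }a<t\}\bigr).$$

The map $g_e$ is non-decreasing, and $g_e(t)=t+1$ at light links. By the definition of markers and the fcfs order,

$$t+1\le g_e(t)\le t+D',\qquad g_e(a)\le d\ \text{ for every visit }(a,d)\text{ of }e. \tag{17}$$

We also define a set of times $\Omega_e$, whose Lebesgue measure is $|\Omega_e|$.

- For a heavy link, $\Omega_e$ is the union of the intervals of length $(1+\eta)L/c_e$ that start at the first departure of each of its coarse blocks.
- For a light link, $\Omega_e$ is the union of $[kL,(k+2)L)$ over the *flagged* integers $k$ of its group. An integer $k$ is flagged if a visit that is not short arrives in $[kL,(k+1)L)$ at some link of the group.

By (11), a busy period with $\nu>\ell$ causes at most $2+2(\nu+\chi_e(a_0))/(cL)$ flags. So there are at most $C(V+\Xi)/\ell$ flags in total, and

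$$\sum_{e\text{ heavy}}u_e|\Omega_e|\le(\rho+\eta)m,\qquad \sum_{e\text{ light}}u_e|\Omega_e|\le C\,\frac{V+\Xi}\ell. \tag{18}$$

### B. Single Link

We show that a regular visit that is short, or long at a heavy link, satisfies the envelope

$$g_e(a+\xi)\ge d+s\xi-\omega\qquad\text{for }K/(2G)\le\xi\le GK. \tag{19}$$

For a short visit this follows from $g_e(t)\ge t+1$.

Consider a long visit with index $j\in[q\ell,(q+1)\ell)$. Let $z$ be the largest integer with $(\gamma+2\eta)z\ell<c_e\xi$. By (8), $z\ge1$ and $z\ell\le\eta L$. Since case 5 is excluded, the fine blocks $q,\dots,q+z-1$ lie in the same coarse block, and visit $j'=(q+z)\ell$ exists. Since case 6 is excluded,

$$a_{j'}\le a_{q\ell}+(\gamma+2\eta)z\ell/c_e<a+\xi.$$

By the maximality of $z$, we have $j'-j>(z-1)\ell\ge c_e\xi/(\gamma+2\eta)-2\ell$. Also $0<j'-j\le L$. As $\chi_e(d)\le\ell$, (10) gives

$$s\xi-3\ell/c\le d_{j'}-d\le4L/c.$$

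Thus $d_{j'}-a_{j'}\le(d-a)+4L/c$. Visit $j'$ is therefore a marker, and (19) holds, **provided that $d-a\le D$**. This proviso is part of the claim for long visits. We apply (19) only to updates that are not late, for which it holds.

For the same long visit, (10) shows that $d$ follows the first departure of its coarse block by at most $(L-2\eta L+\ell)/((1-\eta)c_e)\le L/c_e$. Since $GK\le\eta L$,

$$[d,d+GK)\subset\Omega_e. \tag{20}$$

### C. Routes

Let $\psi_{f,k}=g_{e(f,k)}\circ\dots\circ g_{e(f,1)}$, with $\psi_{f,0}$ the identity, and define

$$I_{f,k}(\tau)=\bigl[\psi_{f,k}(\tau),\ \psi_{f,k}(\tau+K)\bigr).$$

Call a visit *good* if it is regular and is either short or at a heavy link. Consider an update of $f$ that is generated at $t_0=\tau$, is not late, and whose first $k$ visits are good. Let these visits have departure times $t_j$, slopes $s_j$, and latencies $\omega_j$. Put $y_k=s_1\cdots s_k$, $\xi_0=K$, and $\xi_j=s_j\xi_{j-1}-\omega_j$. Then $y_j\in[1/G,G]$, and

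$$\xi_k=y_k\Bigl(K-\sum_{j\le k}\frac{\omega_j}{y_j}\Bigr)\in[y_kK/2,\ y_kK]\subset[K/(2G),\ GK].$$

By induction, (17) gives $\psi_{f,k}(\tau)\le t_k$, and (19) gives $\psi_{f,k}(\tau+K)\ge t_k+\xi_k$. Hence

$$[t_k,t_k+\xi_k)\subset I_{f,k}(\tau),\qquad \frac{\xi_k}K\ge y_k-\frac GK\sum_{j\le k}\omega_j. \tag{21}$$

We measure these intervals by three functions with values in $[0,HG]$:

$$X_f(\tau)=\min\Bigl\{G,\frac{|I_{f,h_f}(\tau)|}K\Bigr\},\qquad Y_f(\tau)=\sum_{k:\ e(f,k)\text{ heavy}}\min\Bigl\{G,\frac{|I_{f,k}(\tau)\cap\Omega_{e(f,k)}|}K\Bigr\},$$

and $Y'_f(\tau)$, which is defined like $Y_f(\tau)$ with the light links.

Since $\psi_{f,k}$ is monotone, we have the following *overlap property*: the integers $\tau$ for which $I_{f,k}(\tau)$ contains a given point lie within $K$ consecutive slots. For $0\le\tau<T$, all intervals lie in $[0,T+K+HD')$. Therefore each $F\in\{X,Y,Y'\}$ satisfies

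$$r_f\sum_{0\le\tau<T}F_f(\tau)\le F_f^\circ, \tag{22}$$

where

$$X_f^\circ=r_f(T+K+HD'),\qquad Y_f^\circ=r_f\sum_{k:\ e(f,k)\text{ heavy}}|\Omega_{e(f,k)}|,$$

and $Y_f'^{\circ}$ is the corresponding sum over the light links. Let $F^\circ=\sum_fF_f^\circ$. The two sums in (18) are $Y^\circ$ and $Y'^\circ$.

Let $F^*$ be the sum of $F_f(\tau)$ over the actual updates, each evaluated at its source and generation time. We collect the sampling error and the other error terms in

$$\Gamma=\sum_{F\in\{X,Y,Y'\}}[F^*-F^\circ]_+,\qquad \mathcal E=\Gamma+\Pi+|X^\circ-N|+\frac{V+\Xi}\ell. \tag{23}$$

An update is *good* if it is not late and all its visits are good. Let $\beta$ be the number of other updates.

Suppose an update is not good, is not late, and has no irregular visit. Its first visit that is not good, say the $k$-th, is a long visit at a light link $e$. By (21) for $k-1$ and $g_e(t)=t+1$, the interval $[t_{k-1}+1,\,t_{k-1}+1+\xi_{k-1})$ lies in $I_{f,k}(\tau)$. It also lies in $\Omega_e$, because $\xi_{k-1}\le L$. Hence $Y'_f(\tau)\ge1/(2G)$. By (18), the number of such updates is at most $2G(Y'^\circ+\Gamma)\le C\mathcal E$. With (16),

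$$\beta\le6\eta m+\eta\tilde m+10\eta^{-5}\delta+C\mathcal E. \tag{24}$$

### D. Entropy Inequality

Let $\sum'$ denote summation over the long visits of good updates. It has between $m-H\beta$ and $m$ terms. For the $k$-th visit of an update, write $y=y_k$. We have

$$\sum_{\text{good updates}}y_{h_f}\le X^*+\mathcal W\le N+\mathcal W+C\mathcal E, \tag{25}$$

$${\sum}'y\le Y^*+\mathcal W\le(\rho+\eta)m+\mathcal W+C\mathcal E, \tag{26}$$

$${\sum}'\frac1s\le(1+7\eta)m+C\mathcal E. \tag{27}$$

Here (25) follows from (21). Inequality (26) follows from (18), (20), and (21), and (27) follows from (14).

Inequalities (25) and (27) force most slopes to be close to one. To see this, define

$$\mathcal D={\sum}'\Bigl(\ln s+\frac1s-1\Bigr),$$

in which every term is non-negative. Short visits have slope one, so

$${\sum}'\ln s=\sum_{\text{good updates}}\ln y_{h_f}\le\sum_{\text{good updates}}(y_{h_f}-1).$$

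There are $N-\beta$ good updates. Hence (25) and (27) give

$$\mathcal D\le7\eta m+(H+1)\beta+\mathcal W+C\mathcal E. \tag{28}$$

On the other hand, (26) says that $y$ is on average at most about $\rho$. Put $v=[\ln(1/s)]_+$, so that $v^2/2\le\ln s+1/s-1$. We have $1-y\le-\ln y$, and each slope occurs in at most $H$ of the products $y$. Using $Hv\le(1-\rho)/2+H^2v^2/(2(1-\rho))$,

$${\sum}'(1-y)\le H{\sum}'v\le\frac{1-\rho}2\,m+\frac{H^2}{1-\rho}\,\mathcal D.$$

By (26), the left side is at least $(1-\rho-\eta)m-H\beta-\mathcal W-C\mathcal E$. With (28),

$$m\le\frac{2H^3}{(1-\rho)^2}\bigl(10\eta m+3\beta+2\mathcal W\bigr)+C\mathcal E.$$

The prefactor equals $1/(500\eta)$. Inserting (15) and (24) gives

$$m\le0.06\,m+0.01\,\tilde m+0.06\,\eta^{-6}\delta+C\mathcal E.$$

We arrive at

$$m_{i+1}\le\eta^{-6}(\Phi_i-\Phi_{i+1})+\frac1{32}\sum_{j<i}B^{j+1-i}m_j+C\mathcal E. \tag{29}$$

## V. Random Arrivals

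The functions $F_f$ depend on the sources, so (22) does not directly bound $F^*$. We call a source *fast* if $r_f\ge\ell^{-1/2}$, and *slow* otherwise. We use two choices of $D$:

- the *local* choice $D=4HB^{\lceil9i/8\rceil}/c$, which is available at every level;
- the *global* choice $D=T/\ell$, which we use only at levels without slow sources.

In both cases $\langle F^\circ\rangle\le C$, by (9) and (18). Fix $F\in\{X,Y,Y'\}$.

### A. Fast Sources

Let $\kappa=\ell^{-1/8}$, and divide time into cells of length $K'=\lceil\kappa K\rceil\le2\kappa K$. A cell is *crowded* for $f$ if the number $n$ of its updates exceeds $(1+\kappa)r_fK'$. By (1),

$$\mathsf E\bigl[n\,1_{\{\text{crowded}\}}\bigr]\le\frac{1+\kappa}{\kappa}\cdot\frac{\mathsf{Var}[n]}{\kappa r_fK'}\le\frac{2\sigma}{\kappa^2}.$$

Since $r_fK'\ge\kappa\ell^{1/2}$, this is at most $2\sigma\kappa$ times the mean number of updates in a cell. Each update in a crowded cell contributes at most $HG$ to $F^*$.

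Any $K$ consecutive slots contain at most $(1+\kappa)r_f(K+2K')\le(1+9\kappa)r_fK$ updates from cells that are not crowded. By the overlap property, these updates contribute at most $(1+9\kappa)F_f^\circ$ to $F^*$. The fast sources therefore contribute at most $C\ell^{-1/8}$ to $\langle\Gamma\rangle$.

### B. Slow Sources

Here $D$ is the local choice. Let $\Lambda=\lceil(H+2)D'\rceil$, so that $\ell\le\Lambda\le C\ell^{9/8}$. We divide $[0,T)$ into windows of length $\Lambda$. The last, incomplete window is negligible as $T\to\infty$.

For a window $[t,t+\Lambda)$, let $J=[t-\Lambda,t+2\Lambda)$. Let $Z$ be the array that records three integers for each group and each slot of $J$:

- the number of arrivals of those markers that both arrive and depart in $J$;
- the number of departures of those markers;
- the indicator that one of the intervals defining the group's set $\Omega_e$ starts in that slot.

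The fcfs order matches the recorded arrivals with the recorded departures. The value $g_e(t')$ depends only on markers that arrive and depart within $D'$ of $t'$. The intervals defining $\Omega_e$ have length at most $D'$, and $K\le D'$. By (17), $Z$ thus determines $F_f(\tau)$ for all $f$ and all $\tau$ in the window. We write $F_f(\tau)=F_f(\tau;Z)$.

Over all windows, the arrays have at most $18HR\ell T$ entries. There are at most $V/\ell$ markers, $V/L$ coarse blocks, and $C(V+\Xi)/\ell$ flags. The expected sum of all entries is therefore at most $CRT/\ell$.

Comparison with the geometric distribution of ratio $1/(2\ell^2)$ shows that a non-negative integer variable $n$ has Shannon entropy at most $\ell^{-2}+\mathsf E[n]\ln(2\ell^2)$. By subadditivity of entropy,

$$\sum_{\text{windows}}\operatorname{Ent}(Z)\le CRT\,\frac{\ln(2\ell)}\ell. \tag{30}$$

Let $n_f$ be the number of updates of a slow source in one window. By (1),

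$$\mathsf E[n_f^2]\le r_f\Lambda(r_f\Lambda+\sigma)\le C\ell^{5/8}r_f\Lambda.$$

So $\mathsf E[n_f1_{\{n_f>\ell^{3/4}\}}]\le C\ell^{-1/8}r_f\Lambda$, and the cases with $n_f>\ell^{3/4}$ contribute at most $C\ell^{-1/8}$ to $\langle\Gamma\rangle$.

For a fixed value $z$ of the array, let $U_f(z)$ be the sum of $F_f(\cdot\,;z)$ over the updates of $f$ in the window if $n_f\le\ell^{3/4}$, and zero otherwise. Define

$$\Psi(z)=\sum_{f\text{ slow}}\Bigl(U_f(z)-r_f\sum_{\tau\in[t,t+\Lambda)}F_f(\tau;z)\Bigr).$$

For fixed $z$, the summands are independent and have non-positive means, by (1). With $\lambda=1/(HG\ell^{3/4})$ we have $0\le\lambda U_f(z)\le1$. Since $e^u\le1+u+u^2$ on $[0,1]$,

$$\ln\mathsf E\bigl[e^{\lambda\Psi(z)}\bigr]\le\ell^{-3/2}\sum_{f\text{ slow}}\mathsf E[n_f^2]\le C\ell^{-7/8}R\Lambda=:\zeta.$$

We now replace $z$ by the random array $Z$, as in [14], [15]. Let $\pi$ be the distribution of $Z$. However $Z$ depends on the sources,

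$$\mathsf E\bigl[\pi(Z)e^{\lambda[\Psi(Z)]_+}\bigr]\le\sum_z\pi(z)\,\mathsf E\bigl[e^{\lambda[\Psi(z)]_+}\bigr]\le2e^\zeta.$$

Jensen's inequality gives $\lambda\,\mathsf E[\Psi(Z)]_+\le\operatorname{Ent}(Z)+\zeta+\ln2$. We sum over the at most $T/\Lambda$ windows and use (30), $R\ge1$, and $\Lambda\ge\ell$:

$$\sum_{\text{windows}}\mathsf E[\Psi(Z)]_+\le CRT\,\ell^{3/4}\Bigl(\frac{\ln(2\ell)}\ell+\ell^{-7/8}\Bigr)\le CRT\,\ell^{-1/8}.$$

Together with (22) and the bound for the fast sources, this proves, for both choices of $D$,

$$\langle\Gamma\rangle\le C\ell^{-1/8}. \tag{31}$$

### C. Late Updates

For the local choice, (12) gives $\langle\Pi\rangle\le2\langle m_{\lceil9i/8\rceil}\rangle+C/\ell$.

For the global choice, a late update is either still in the network at time $T$ or has spent more than $D$ slots there before $T$. Hence $\Pi\le Q(T)+D^{-1}\sum_{t\le T}Q(t)$, and $\langle\Pi\rangle=0$ by (7).

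In both cases $\langle|X^\circ-N|\rangle\le H/\ell$, by (1). With (9) and (31),

$$\langle\mathcal E\rangle\le CB^{-i/8}+2\langle m_{\lceil9i/8\rceil}\rangle, \tag{32}$$

and the last term can be omitted at levels without slow sources.

## VI. Multiplexing Gain

### A. Delay Bound

Let $p_i=\langle\Phi_i\rangle\le2H$ and $C_1=2\eta^{-6}$. In (29) we use $\Phi_{i+1}\le2m_{i+1}$ and $m_j\le\Phi_j$, and move the term $C_1\Phi_{i+1}$ to the left. All coefficients are then positive, so we may apply $\langle\cdot\rangle$. By (32), there is a constant $C_2$ of the same kind as $C$ with

$$(C_1+1)p_{i+1}\le C_1p_i+\frac1{16}\sum_{j<i}B^{j+1-i}p_j+C_2B^{-i/8}+C_2\,p_{\lceil9i/8\rceil}\,1_{\{i<i_1\}}. \tag{33}$$

Here $i_1$ is the first level without slow sources. It is finite, but depends on the network. Define

$$\theta=\frac{C_1+1/2}{C_1+1},\qquad \alpha=\frac{\ln(1/\theta)}{\ln B}.$$

We have $\theta\ge1/2\ge B^{-1/8}$ and $\sum_{j<i}B^{j+1-i}\theta^j\le4\theta^i$.

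We first obtain a bound that depends on the network. Let $\mu'=\max\{2H\theta^{-i_1},4C_2\}$. Then $p_j\le\mu'\theta^j$ for $j\le i_1$. If this holds for all $j\le i$, where $i\ge i_1$, then (33) gives

$$(C_1+1)p_{i+1}\le(C_1+1/4+1/4)\,\mu'\theta^i,$$

so it holds for $i+1$ as well. Hence $\mu=\sup_jp_j\theta^{-j}$ is finite.

Next we remove the dependence on the network. Let $i_0$ be the least non-negative integer with $C_2\theta^{i_0/8}\le1/8$. For $i\ge i_0$, the last term of (33) is at most $\mu\theta^i/8$, so

$$p_{i+1}\theta^{-(i+1)}\le\frac{(C_1+3/8)\mu+C_2}{C_1+1/2}.$$

For $j\le i_0$ we have $p_j\theta^{-j}\le2H\theta^{-i_0}$. Taking the supremum and using $\mu<\infty$,

$$\mu\le\max\{2H\theta^{-i_0},\ 8C_2\}.$$

Thus $\langle m_j\rangle\le C\theta^j=CB^{-\alpha j}$ for every $j$ and every network.

For $x\ge4H/c$, apply (12) at the largest level $j$ with $4HB^j/c\le x$. This gives (4). Smaller $x$ are covered by enlarging $C$.

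### B. Age of Information Bound

Let all sources be periodic. For $t\ge x+w_f$, source $f$ generates exactly one update in $(t-x-w_f,\,t-x]$. If $\Delta_f(t)\ge w_f+x$, this update has not been delivered by $t$, so its delay exceeds $x$. Each update accounts for $w_f=1/r_f$ values of $t$. Hence (4) implies (6).

For general sources, fix $k\ge1$. By (1) and Chebyshev's inequality, for all large $t$,

$$\mathsf P[\Delta_f^0(t-x)\ge k/r_f]\le\sigma/k.$$

If $\Delta_f(t)>\Delta_f^0(t-x)+x$, the newest update generated by $t-x$ has a delay above $x$. Each update accounts for at most $\lceil k/r_f\rceil\le2k/r_f$ values of $t$ with $\Delta_f^0(t-x)<k/r_f$. The left side of (5) is therefore at most $\sigma/k+2kCx^{-\alpha}$. Choosing $k=x^{\alpha/2}$ gives (5) and completes the proof of the theorem. ∎

### C. Update Interval

Let all sources be periodic with a common interval $w$. Let $n_e$ count the routes through link $e$, with multiplicity, and put $w^*=\max_en_e/c_e$.

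For $\varepsilon\in(0,1)$, choose $w=\lceil(1+\varepsilon)w^*\rceil$. Then (3) holds with $\rho=1/(1+\varepsilon)$, and (6) yields

$$\overline{\mathsf P}\bigl[\Delta_f(t)\ge(1+\varepsilon)w^*+x_\varepsilon\bigr]\le\varepsilon, \tag{34}$$

where $x_\varepsilon$ depends only on $\varepsilon,H,c,b$.

For comparison, consider any policy that sends one update per packet on the same routes. It may use feedback, reorder packets, and drop them. Fix an integer $y$, and let $\varepsilon_f$ be the expected fraction of $[0,T)$ in which $\Delta_f(t)\ge y$. A delivered update keeps the age below $y$ for at most $y$ slots. Counting the opportunities of link $e$ gives, as $T\to\infty$,

$$\sum_{(f,k):\,e(f,k)=e}(1-\varepsilon_f)\le c_ey+o(1).$$

If every source must have $\varepsilon_f\le\varepsilon$ in the long run, then $y\ge(1-\varepsilon)w^*$. If only the average is constrained, as in (34), and $n_e/c_e=w^*$ at all links, then summation over the links gives $y\ge(1-H\varepsilon)w^*$.

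In equally loaded networks, uncoordinated periodic updates with fcfs queues therefore attain the optimal age threshold to first order, as $w^*\to\infty$ and then $\varepsilon\to0$. For fixed $H,c,b$, this holds uniformly over topologies.

## VII. Conclusions

We showed that the multiplexing gain of independent sources persists, for typical updates, in fcfs networks of any topology and at every fixed utilization below one. The result assumes equal-size packets, routes of bounded length, sources with bounded dispersion, and links that satisfy (2) with rates in a fixed range. Under these assumptions, the network adds a constant number of packet times to the statistical age bound of a typical source.

The bounds are rate-weighted averages and give no uniform guarantee for an individual source. The exponent $\alpha$ is inverse polynomial in $H$, $1/(1-\rho)$, and $\ln(2/c)$. It is far too small to bound the mean age, and the constants are too large for numerical dimensioning.

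## References

[1] M. Noroozi and M. Fidler, "A min-plus model of age-of-information with worst-case and statistical bounds," arXiv:2112.11934, 2021.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[3] J. P. Champati, H. Al-Zubaidy, and J. Gross, "Statistical guarantee optimization for AoI in single-hop and two-hop FCFS systems with periodic arrivals," *IEEE Trans. Commun.*, vol. 69, no. 1, 2021.

[4] A. M. Bedewy, Y. Sun, and N. B. Shroff, "The age of information in multihop networks," arXiv:1712.10061, 2017.

[5] V. Tripathi, R. Talak, and E. Modiano, "Information freshness in multi-hop wireless networks," arXiv:2111.09217, 2021.

[6] A. Charny and J.-Y. Le Boudec, "Delay bounds in a network with aggregate scheduling," in *Proc. QofIS*, 2000.

[7] A. Bouillard, "Trade-off between accuracy and tractability of network calculus in FIFO networks," arXiv:2010.09263, 2020.

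[8] M. Andrews, "Instability of FIFO in the permanent sessions model at arbitrarily small network loads," *ACM Trans. Algorithms*, vol. 5, no. 3, 2009.

[9] S. M. Tabatabaee, A. Bouillard, and J.-Y. Le Boudec, "Quasi-deterministic burstiness bound for aggregate of independent, periodic flows," arXiv:2305.14946, 2023.

[10] T. Bonald, A. Proutière, and J. W. Roberts, "Statistical performance guarantees for streaming flows using expedited forwarding," in *Proc. IEEE INFOCOM*, 2001.

[11] F. P. Kelly, *Reversibility and Stochastic Networks*. Wiley, 1979.

[12] M. Harchol-Balter and D. Wolfe, "Bounding delays in packet-routing networks," in *Proc. ACM STOC*, 1995.

[13] M. Bramson, "Convergence to equilibria for fluid models of FIFO queueing networks," *Queueing Systems*, vol. 22, pp. 5–45, 1996.

[14] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," in *Proc. AISTATS*, 2016.

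[15] A. Xu and M. Raginsky, "Information-theoretic analysis of generalization capability of learning algorithms," in *Proc. NeurIPS*, 2017.

[16] K.-O. Widman, "Hölder continuity of solutions of elliptic systems," *Manuscripta Math.*, vol. 5, pp. 299–308, 1971.
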